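# How Precise May a Logged Propensity Be? Cross-fitting in Contextual Bandit Trials

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-fitting allows any consistent regression to be used in an augmented inverse propensity weighted estimator, because the folds are independent. In a bandit trial they are not: the arms and propensities of one fold are computed from the outcomes of the other. We show that odd–even cross-fitting is nevertheless valid under clipped linear Thompson sampling, provided that the propensity shown to the learner for participant $t$ uses $O(t)$ posterior draws. Under a regularity condition on the data, the estimator is asymptotically equivalent to its oracle version for every consistent learner with a bounded $(2+\eta)$-th moment. No rate, entropy or stability condition is imposed on the learner, the working model may be wrong, and the policy need not converge. The threshold is sharp. For every nondecreasing number of draws that is not $O(t)$, some uniformly consistent learner destroys root-$n$ consistency in a two-arm trial with linear means. With exact propensities, the asymptotic confidence sequence fails as well. The positive result follows from a general inequality for designs driven by a finite-dimensional additive statistic.

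## 1 Introduction

Response-adaptive trials use the outcomes of earlier participants to treat later ones. Their effect sizes are commonly estimated by augmented inverse propensity weighting (AIPW), which requires an outcome regression. With independent data and known propensities, cross-fitting lets the analyst choose this regression freely, since convergence to some fixed function suffices (Chernozhukov et al., 2018).

Kanrar, Li, Ghodsi and Gamalo (2025) bring this recipe to dose-ranging trials. Their risk-inclusive Thompson sampler (RiTS) computes each propensity from $M$ posterior draws. They fit a propensity-weighted regression on the odd-numbered participants, evaluate it on the even-numbered ones, and exchange the roles. Their Theorem 1 states that any consistent regression with a bounded $(2+\eta)$-th moment then gives an asymptotic confidence sequence (AsympCS).

Their proof takes the pseudo-outcomes to be unbiased conditionally on the training fold. That step is not available in an adaptive trial, because the training fold contains later participants whose records reflect the evaluation fold. This raises a question: how much does one fold reveal about the other, and does the answer depend on $M$?

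We prove three results.

1. If a design depends on the past through a finite-dimensional sum, and each record has bounded information about that sum, the cross-fitting error has the same order as for independent folds (Theorem 1).
2. RiTS behaves in this way when the learner sees $O(t)$ draws for participant $t$. This proves the conclusion of Kanrar et al. for general learners, under added regularity conditions (Theorem 2).
3. No faster growth is allowed. With exact propensities their conclusion is false, although their argument does not depend on $M$ (Theorem 3).

The location of the threshold has a simple explanation. One participant moves an unclipped Thompson probability by about $t^{-1/2}$, while its Monte Carlo error is about $M^{-1/2}$. When $M\gg t$, two consecutive training propensities reveal the participant between them. The harder part is to show that when $M=O(t)$, the many small disclosures cannot be combined into a large one.

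Section 1.1 reviews earlier work. Section 2 gives the setup and the positive results, Section 3 the counterexample, and Section 4 a discussion. All proofs are in Appendix A.

### 1.1 Related Work

**Nuisance Estimation in Adaptive Experiments.** The standard approach fits the regression for participant $t$ on earlier participants only, which preserves a martingale (Kato et al., 2020; Hadad et al., 2021; Bibaut et al., 2021; Cook et al., 2024; Li and Zhao, 2026). Saco (2026, Remark 4.4) points out that this argument does not cover ordinary cross-fitting. Another approach splits the sample at the design stage (Li and Owen, 2023; Leiner et al., 2025). Li and Simchi-Levi (2026) analyze cross-fitting for a design with logarithmically many batches. Here one policy is updated after every participant using both folds. We do not assume that it converges, which bandit policies need not do under mis-specification (Guo and Xu, 2025).

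**Cross-fitting with Dependent Data.** Balkus et al. (2026) study the empirical process term for correlated units after centering it at its conditional mean given the training fold. That conditional mean is the main difficulty in our setting. AsympCSs and sequential cross-fitting are due to Waudby-Smith et al. (2024).

**Information Leakage.** Russo and Zou (2016) bound selection bias by mutual information, and Esposito et al. (2019) bound it by maximal leakage. Those bounds use the total information disclosed, which here can grow with the sample size. We instead bound the leakage of short blocks and add the resulting errors as a martingale in a Hilbert space. Related chi-square and trace bounds appear in communication-constrained inference (Acharya et al., 2020; Barnes et al., 2020). Our blocks borrow the spread-out condition of renewal theory and the idea of regeneration (Nummelin, 1978).

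## 2 Methods

### 2.1 Framework

There are $K$ arms, and Arm 1 is the placebo. Participant $t$ has a covariate $X_t\in\mathbb R^d$ with law $P$, and potential efficacy and safety outcomes $Y_t(a)=(R_t(a),S_t(a))$. These profiles are independent and identically distributed. We observe $Z_t=(X_t,A_t,Y_t)$, where $Y_t=(R_t,S_t)=Y_t(A_t)$. The target is $\Delta(a)=\mathbb E[R(a)-R(1)]$. Let $\mathcal H_t$ be the full history through time $t$.

An *additive design* has a state
$$T_t=\sum_{i\le t}\phi(Z_i)\in\mathbb R^D .$$
At time $t$ it generates a propensity vector $q_t$ and a *log entry* $L_t$, which includes the arm $A_t$. We require:

- **(D1) Sufficiency.** Given $\mathcal H_{t-1}$ and the current profile, the law of $(q_t,L_t)$ depends only on $(t,T_{t-1},X_t)$. This law is specified for every state in $\mathbb R^D$.
- **(D2) Clipping.** In every state, $\mathbb P(A_t=a\mid\mathcal H_{t-1},X_t,q_t)=q_t(a)\ge\delta>0$.

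A *learner* is any measurable, possibly randomized, map from the records $(Z_t,L_t)$ of a training fold to a function on $\mathbb R^d$. It may use their time order.

### 2.2 Trial Optimization and Disclosed Draws

Write $\mathbf x=(1,x^\top)^\top$. For each arm, RiTS uses Gaussian linear working models for efficacy and safety, with unit variances and $\mathcal N(0,I)$ priors. It is an additive design with
$$\phi(Z)=\big(\mathbb I\{A=a\}\,(\mathbf x\mathbf x^\top,\ R\mathbf x,\ S\mathbf x)\big)_{a\le K}.$$
After a fixed initial period of equal randomization, it takes $M_t$ independent posterior draws of the efficacy and safety coefficients $(\beta_a^R,\beta_a^S)_{a\le K}$. A draw is won by the arm maximizing $\mathbf x_t^\top\{w\beta^R_a+(1-w)\beta^S_a\}$, where $w\in(0,1)$ is fixed. The winning proportions are clipped to give $q_t$. Clipping may be any fixed Lipschitz map of the simplex into its subset $\{\min_a q(a)\ge\delta\}$. We allow $M_t=\infty$, meaning that the exact winning probabilities are clipped.

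The log entry consists of $A_t$ and the tally of winners among the first $m_t\le M_t$ draws. Under *full disclosure*, $m_t=M_t$ and the learner knows $q_t$. Kanrar et al. use full disclosure with a constant $M_t$.

### 2.3 Trial Evaluation by Cross-fitting

At sample size $n$, the folds are the odd and the even indices. For $t\le n$, let $\hat\mu_n^{(a)}$ be fitted on the fold not containing $t$, and put
$$\hat g_t(a)=\hat\mu_n^{(a)}(X_t)+\frac{\mathbb I\{A_t=a\}}{q_t(a)}\{R_t-\hat\mu_n^{(a)}(X_t)\},\qquad \hat f_t=\hat g_t(a)-\hat g_t(1).$$
Let $\hat\Delta_n^\times$ be the mean of the $\hat f_t$, and let $\hat\sigma_n^2$ be the average of their two within-fold sample variances. For $\rho>0$, the intervals are
$$\hat\Delta_n^\times\pm\sqrt{\frac{2(n\rho^2\hat\sigma_n^2+1)}{n^2\rho^2}\log\frac{\sqrt{n\rho^2\hat\sigma_n^2+1}}{\alpha}}.\tag{1}$$
They form a $(1-\alpha)$-AsympCS if there are intervals $[\hat\Delta_n^\times-L_n^*,\hat\Delta_n^\times+U_n^*]$ that cover $\Delta(a)$ for all $n$ with probability at least $1-\alpha$, and such that the ratios of $L_n^*$ and $U_n^*$ to the half-width in (1) tend to one almost surely (a.s.).

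The *oracle* quantities $\bar g_t,\bar f_t,\bar\Delta_n,\bar\sigma_n$ use fixed functions $\bar\mu^{(a)}$ in place of the fits. The $\bar f_t-\Delta(a)$ are martingale differences, and
$$\hat g_t(a)-\bar g_t(a)=\Big(1-\frac{\mathbb I\{A_t=a\}}{q_t(a)}\Big)\,(\hat\mu_n^{(a)}-\bar\mu^{(a)})(X_t).\tag{2}$$

### 2.4 Validity of Cross-fitting and of the AsympCS

We first treat general additive designs. Write $|\nabla f|(s)=\limsup_{s'\to s}|f(s')-f(s)|/|s'-s|$. Let $\nu$ be the sum over $a$ of the laws of $(X,a,Y(a))$.

**Assumption 1 (Bounded information).** The entry $L_t$ takes countably many values. Each function $s\mapsto\lambda_t(l\mid s,x)=\mathbb P(L_t=l\mid T_{t-1}=s,X_t=x)$ is either identically zero, or positive and locally Lipschitz. For every $k\ge1$,
$$\sup_{t,s,x}\ \sum_l\lambda_t(l\mid s,x)\,|\nabla_s\log\lambda_t(l\mid s,x)|^k<\infty .$$

**Assumption 2 (Spread-out increments).** All moments of $\phi$ under $\nu$ are finite. There are a linear subspace $V$, a finite set $F$ and an integer $b\ge1$ such that:

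- $\phi\in F+V$ almost everywhere under $\nu$;
- the image of $\nu^{\otimes b}$ under $\sum_{j\le b}\phi(z_j)$ has a nonzero component that is absolutely continuous with respect to Lebesgue measure on some coset of $V$.

The case $V=\{0\}$ is allowed, with unit mass as Lebesgue measure on a point.

**Theorem 1.** *Consider an additive design satisfying Assumptions 1–2, and a deterministic infinite set $\mathcal I\subset\mathbb N$ with bounded gaps. There are a constant $C$ and a function $W\ge1$, with all moments finite under $P$, for which the following holds.*

*Let $\xi_t$ be a function of $(t,T_{t-1},Z_t,q_t)$ with $|\xi_t|\le1$ and $\mathbb E[\xi_t\mid\mathcal H_{t-1},X_t]=0$. Let $h_1,h_2,\dots$ be outputs of arbitrary learners applied to $(Z_t,L_t)_{t\notin\mathcal I}$. Put $\|h\|_W^2=\int h^2W\,dP$ and*
$$\mathcal E_n=\sum_{t\in\mathcal I,\,t\le n}\xi_th_n(X_t),\qquad Q_n=\sum_{t\in\mathcal I,\,t\le n}h_n(X_t)^2 .$$

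- *(a) For all $n$ and all $u>0$,*
$$\mathbb P\big(|\mathcal E_n|\vee Q_n^{1/2}>u\sqrt n\,\|h_n\|_W\big)\le C/u .$$
- *(b) Almost surely,*
$$\mathcal E_n=O\big(\sqrt{n\log n}\,\|h_n\|_W+n^{1/4}\|h_n\|_\infty\big),\qquad Q_n=O\big(n\|h_n\|_W^2+n^{1/5}\|h_n\|_\infty^2\big).$$

Part (a) gives the order familiar from independent folds, up to the fixed weight $W$. It applies to any fixed number of cyclically interleaved folds.

For RiTS we use the following conditions.

**Assumption 3 (Data).** The matrix $\mathbb E[\mathbf x\mathbf x^\top]$ is nonsingular. For each arm, the law of $(X,Y(a))$ has all moments and is a finite mixture of polynomial images of laws with Lebesgue densities.

This covers continuous, categorical and zero-inflated variables, and covariates such as $(z,z^2)$. The densities need not be smooth, and the working model need not hold.

**Assumption 4 (Learner).** There are functions $\bar\mu^{(a)}$ and $\eta>0$ such that, for both folds and all arms, a.s.
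$$\|\hat\mu_n^{(a)}-\bar\mu^{(a)}\|_{L_2}=o(1),\qquad\|\hat\mu_n^{(a)}\|_{L_{2+\eta}}\vee\|\bar\mu^{(a)}\|_{L_{2+\eta}}=O(1).$$

These are the conditions that Kanrar et al. place on the learner.

**Theorem 2.** *Run RiTS with any sequence $M_t$, and disclose $m_t=O(t)$ draws, with every $m_t$ finite. Under Assumptions 3–4:*

- *(a) $\sqrt n(\hat\Delta_n^\times-\bar\Delta_n)\to0$ and $\hat\sigma_n-\bar\sigma_n\to0$ in probability.*
- *(b) Suppose also that every fit has supremum norm $O(n^{1/4})$ a.s., that every $\bar\mu^{(a')}$ is in $L_4$, and that $\mathbb E[\operatorname{var}(R(a)\mid X)]>0$. Then (1) is a $(1-\alpha)$-AsympCS for $\Delta(a)$, even if the learner is refitted at every $n$.*

## 3 A Trial in Which Precise Propensities Fail

Take $K=2$, $d=1$ and $\delta<1/2$, and clip the proportion of Arm 2 to $[\delta,1-\delta]$. Let $X=0$ with probability $1/2$, let $X=1$ with probability $1/8$, and otherwise let $X$ be uniform on $(1,3)$. Independently, let $\epsilon=2$ with probability $1/3$ and $\epsilon=-1$ otherwise. For $\sigma>0$, set
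$$R(2)=X+\sigma\epsilon\,\mathbb I\{X>1\},\qquad R(1)=S(1)=S(2)=0.\tag{3}$$
The data are bounded, all conditional means are linear, and the conditions of Theorem 2 on the data hold.

**Theorem 3.** *Let $M_t\in\mathbb N\cup\{\infty\}$ be nondecreasing, with $M_n/n\to\infty$ along an infinite set $\mathcal S$. Assume full disclosure. For every $\gamma>0$ there are $\sigma,c>0$ and a learner with the following properties in the trial (3).*

- *(a) Its fits differ from the true regressions by a deterministic $o(1)$ in supremum norm.*
- *(b) The estimator is not root-$n$ consistent:*
$$\liminf_{n\in\mathcal S}\ \mathbb P\Big(\sqrt n\,\{\hat\Delta^\times_{2n}-\Delta(2)\}\ge c\min(M_n/n,\,n)^{1/18}\Big)\ge1-\gamma .$$
- *(c) If $\gamma<1-\alpha$ and $M_n/(n\log^9n)\to\infty$ along $\mathcal S$, then (1) is not a $(1-\alpha)$-AsympCS. This includes exact propensities.*

**Corollary 1.** *For a nondecreasing sequence of integers $M_t$ and full disclosure, the conclusion of Theorem 2(a) holds for all trials and learners satisfying Assumptions 3–4 if and only if $M_t=O(t)$.*

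In (3) the arms are tied at $X=0$, so the propensity there stays sensitive to each new outcome. When two consecutive odd participants have $X=0$, the learner uses their propensities to read off the even participant between them. In this way it estimates the treatment imbalance of the evaluation fold in many small covariate cells. It then adds a vanishing perturbation aligned with these imbalances.

## 4 Discussion

For linear Thompson sampling, arbitrary learners can be accommodated without past-only fitting and without running a separate sampler in each fold. It is enough to limit the precision of the propensities shown to the learner. The trial and the AIPW formula may still use exact propensities, since Theorem 2 restricts only $m_t$.

The results have several limitations. First, the constants are not calibrated for small trials. Second, Assumption 1 excludes discontinuous rules such as $\varepsilon$-greedy, and (D1) excludes delayed responses. Third, the learner in Theorem 3 is adversarial, and the trial (3) has partly degenerate outcomes. The example shows that consistency alone is insufficient; it says nothing against the ridge estimator of Kanrar et al. Finally, the threshold is exact for root-$n$ equivalence. For the AsympCS property we leave open the range between $n$ and $n\log^9n$ draws.

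## Appendix A Technical Results

Section A.1 introduces notation and Section A.2 states five lemmas. The theorems are proved in Section A.3 and the lemmas in Section A.4. The positive constants $c,C$ may change from line to line.

### A.1 Additional Details

**Cited results.** We use the following.

- **Bernstein's inequality** (Pinelis, 1994, Theorem 3.4). Consider a martingale started at zero in a separable Hilbert space. Suppose its increments have norm at most $a$, and their conditional second moments sum to at most $v$. Then its norm ever exceeds $y$ with probability at most $2\exp\{-y^2/(2v+2ay/3)\}$.
- **Morrey's inequality.** For $r>N$ and a Lipschitz function $\varphi$ on a unit cube in $\mathbb R^N$, $\sup|\varphi|^r\le C\int(|\varphi|^r+|\nabla\varphi|^r)$.
- **Mean central limit theorem** (Goldstein, 2010). Let $p$ range over a compact subset of $(0,1)$, and let $M\hat p\sim\mathrm{Bin}(M,p)$ be the quantile transform of a standard normal $G$. Then $\mathbb E|\hat p-p-\sqrt{p(1-p)/M}\,G|\le C/M$.
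- **Martingale AsympCS** (a special case of Waudby-Smith et al., 2024, Proposition 2.5). Suppose that observations have conditional mean $\Delta$, conditional variances bounded away from zero, and bounded conditional fourth moments. Then (1) is an AsympCS when it is computed from their mean and from an a.s. consistent estimator of their average conditional variance.

**Blocks.** Under Assumption 2 we can choose a set $\mathcal R$ of $b$-tuples with $\nu^{\otimes b}(\mathcal R)>0$ and two properties:

- each $|\phi(z_j)|$ is bounded on $\mathcal R$;
- the image of $\nu^{\otimes b}|_{\mathcal R}$ under $\sum_j\phi(z_j)$ has a bounded density on a coset $v_0+V$.

To do so, restrict the sum to a set that is null for the singular part and on which the density is bounded, and then truncate.

Cut time into *rounds* ending at the $b$-th, $2b$-th, … elements of $\mathcal I$. Their lengths are bounded. A round is *fresh* if its $b$ observations indexed by $\mathcal I$ form a tuple in $\mathcal R$. By (D2), the conditional law of each $Z_t$ dominates $\delta\nu$. Hence, given the past, each round is fresh with probability at least some $c_0\in(0,1)$.

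Let $\tau_0=0$, and let $\tau_k$ be the end of the second fresh round after $\tau_{k-1}$. Block $k$ consists of $(Z_t,q_t,L_t)$ for $\tau_{k-1}<t\le\tau_k$. Put $\mathcal I_k=\mathcal I\cap(\tau_{k-1},\tau_k]$ and $\ell_k=|\mathcal I_k|$. The $\ell_k$ have uniformly exponential conditional tails.

The *summary* $\omega_k$ consists of $\tau_k$, the state $T_{\tau_k}$, and the records $(Z_t,L_t)$ of block $k$ with $t\notin\mathcal I$. Let $\mathcal G_k$ be generated by $\omega_1,\dots,\omega_k$ and the learners' independent randomness, and let $\mathcal G=\mathcal G_\infty$. Every $h_n$ is $\mathcal G$-measurable. Finally, set
$$r=D(b+1)+1,\qquad W(x)=\sum_a\mathbb E\big[(1+|\phi(X,a,Y(a))|)^{2r}\mid X=x\big],\qquad\|\pi\|_*^2=\int\frac{\pi^2}{W}\,dP .$$
Then $W$ has all moments, and $|\int h\pi\,dP|\le\|h\|_W\|\pi\|_*$.

**Notation for the trial (3).** Put $U=(2-X)\mathbb I\{X>1\}$. Given $X>1$, it is uniform on $(-1,1)$. The law of $X$ was chosen so that $\mathbb E[X(X-2)]=0$. With $\beta=(0,1)^\top$, define
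$$\Omega_{a,t}=I+\sum_{i<t}\mathbb I\{A_i=a\}\mathbf x_i\mathbf x_i^\top,\qquad \hat\Omega_{a,t}=I+2\sum_{i<t,\ i\text{ odd}}\mathbb I\{A_i=a\}\mathbf x_i\mathbf x_i^\top,$$
$$e_t=-\beta+\sigma\sum_{i<t}\mathbb I\{A_i=2,X_i>1\}\epsilon_i\mathbf x_i .$$
The posterior mean for the efficacy of Arm 2 is $\beta+\Omega_{2,t}^{-1}e_t$, and the other posterior means vanish. Arm 2 therefore wins a draw with probability $p_t(x)=\Phi(z_t(x))$, where
$$z_t(x)=c_w\,\frac{x+\mathbf x^\top\Omega_{2,t}^{-1}e_t}{\{\mathbf x^\top(\Omega_{1,t}^{-1}+\Omega_{2,t}^{-1})\mathbf x\}^{1/2}},\qquad c_w=\frac{w}{\sqrt{w^2+(1-w)^2}} .$$
For a pair $\Theta=(\Theta_1,\Theta_2)$ of positive definite matrices, let
$$g(\Theta)=(g_1,g_2)^\top=\frac{c_w\,\Theta_2^{-1}(1,0)^\top}{\{(\Theta_1^{-1}+\Theta_2^{-1})_{11}\}^{1/2}},\qquad\kappa(\Theta)=-\sigma g_2(\Theta).$$

Fix a large $n\in\mathcal S$, and let
$$r_n=\min(M_n/n,\,n)^{-1/2},\qquad J=\lfloor r_n^{-1/3}\rfloor,\qquad\mathcal T=\{t\equiv1\ (\mathrm{mod}\ 4):\ n\le t\le2n-3\}.$$
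Thus $J\to\infty$ and $J\le n^{1/6}$. For $t\in\mathcal T$, the odd fold determines
$$F_t=\mathbb I\{X_t=X_{t+2}=0\},\qquad\hat\zeta_t=\frac{\sqrt n\,\{\Phi^{-1}(q_{t+2}(2))-\Phi^{-1}(q_t(2))\}}{\kappa(\hat\Omega_{1,t}/n,\ \hat\Omega_{2,t}/n)},$$
with $\hat\zeta_t=0$ if the denominator vanishes.

Fix a nonzero smooth function $\psi$ with compact support in $(0,1)$ and $|\psi|\le1$. For $j\le J$, let $\psi_j$ be the odd function equal to $\psi(J(y-1)-j+1)$ for $y>0$. Write $\Psi=(\psi_j)_{j\le J}$. The supports are disjoint subsets of $\{1<|y|<2\}$, and
$$|\Psi|\le1,\qquad|\Psi'|\le CJ,\qquad|\Psi''|\le CJ^2 .$$
Finally, put $\mathbf b_i=\big(\mathbb I\{A_i=2\}/q_i(2)-1\big)\Psi(2U_i)$.

### A.2 Some Useful Lemmas

**Lemma 1 (Leakage from one block).** *Let Assumptions 1–2 hold. The blocks are conditionally independent given $\mathcal G$, and the conditional law of block $k$ is $\mathcal G_k$-measurable. There are $\mathcal G_k$-measurable functions $\pi_k\ge0$ such that $\mathbb E[\sum_{t\in\mathcal I_k}f(X_t)\mid\mathcal G]=\int f\pi_k\,dP$ for all $f\ge0$. They satisfy*
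$$\mathbb E[\ell_k\pi_k(x)\mid\mathcal G_{k-1}]\le C_0\quad\text{for }P\text{-a.e. }x,\qquad\mathbb E\big[\ell_k^2\|\pi_k\|_*^2\mid\mathcal G_{k-1}\big]\le C .$$

**Lemma 2 (The RiTS statistic).** *For RiTS, Assumption 3 implies Assumption 2.*

**Lemma 3 (Localization).** *In the setting of Theorem 2, let $\gamma>0$. There is an additive design with the same $\phi$ that satisfies Assumption 1, and that can be coupled to agree with RiTS at all times with probability at least $1-\gamma$.*

**Lemma 4 (Good times).** *In the setting of Theorem 3, one can choose $\sigma,\Gamma>0$ so that, for large $n$, with probability at least $1-\gamma$ every $t\in[n,2n]$ satisfies:*

- *(G1) the eigenvalues of $\Omega_{1,t}/n$ and $\Omega_{2,t}/n$ lie in $[1/\Gamma,\Gamma]$;*
- *(G2) $|e_t|\le\Gamma\sqrt n$ and $|p_t(0)-1/2|\le(1/2-\delta)/2$;*
- *(G3) $|(\Omega_{2,t})_{22}-2(\Omega_{2,t})_{12}|\le\Gamma\sqrt n$;*
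- *(G4) $|\hat\Omega_{a,t}-\Omega_{a,t}|\le\Gamma\sqrt n$ for $a=1,2$.*

Call $t$ *good* if (G1)–(G4) hold at $t$. This event belongs to $\mathcal H_{t-1}$.

**Lemma 5 (Reading one participant).** *For large $n\in\mathcal S$, good $t\in\mathcal T$ and $j\le J$,*
$$\big|\mathbb E[F_t\psi_j(\hat\zeta_t)\mid\mathcal H_{t-1}]\big|\le\frac{C}{J\sqrt n},\qquad\mathbb E[F_t\psi_j(\hat\zeta_t)^2\mid\mathcal H_{t-1}]\le\frac CJ,$$
$$\mathbb E[F_t\,\Psi(\hat\zeta_t)\cdot\mathbf b_{t+1}\mid\mathcal H_{t-1}]\ge c .$$

### A.3 Proofs of the Theorems

#### Proof of Theorem 1

Define the $\mathcal G_k$-measurable signed density $\chi_k$ by
$$\mathbb E\Big[\sum_{t\in\mathcal I_k}\xi_tf(X_t)\ \Big|\ \mathcal G\Big]=\int f\chi_k\,dP .$$
Then $|\chi_k|\le\pi_k$ and $\int\pi_k\,dP=\ell_k$. Since $\{t\in\mathcal I_k\}\in\mathcal H_{t-1}$, optional stopping gives $\mathbb E[\chi_k\mid\mathcal G_{k-1}]=0$. By Lemma 1,
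$$N_k=\sum_{j\le k}\chi_j\qquad\text{and}\qquad N_k'=\sum_{j\le k}\big(\ell_j\pi_j-\mathbb E[\ell_j\pi_j\mid\mathcal G_{j-1}]\big)$$
are martingales in the Hilbert space with norm $\|\cdot\|_*$. Their increments have bounded conditional second moments. Moreover,
$$\Pi_n:=\sum_{k\le n}\ell_k\pi_k\le C_0n+N_n' .\tag{4}$$

Let $k(n)<n$ be the number of blocks completed by time $n$. For a $\mathcal G$-measurable $h$ with $\int h^2\Pi_n\,dP<\infty$, write
$$\sum_{t\in\mathcal I,\,t\le n}\xi_th(X_t)=\int hN_{k(n)}\,dP+\sum_{k\le k(n)}d_k+d^\circ.\tag{5}$$
Here $d_k$ is the sum over block $k$, centered given $\mathcal G$, and $d^\circ$ is the uncentered sum over the incomplete block. Conditional independence and the Cauchy–Schwarz inequality within blocks give
$$\mathbb E\Big[\Big(\sum_{k\le k(n)}d_k+d^\circ\Big)^2\ \Big|\ \mathcal G\Big]\le\int h^2\Pi_n\,dP.\tag{6}$$
The same bound holds for the conditional mean of $\sum_{t\in\mathcal I,\,t\le n}h(X_t)^2$.

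*Part (a).* It suffices to treat $u\ge\max(2C_0,1)$. Let $B=\{x:\Pi_n(x)>unW(x)\}$. By (4), $\Pi_n\le2N_n'$ on $B$. The expected number of $t\in\mathcal I$ with $t\le n$ and $X_t\in B$ is therefore at most
$$\mathbb E\int_B\Pi_n\,dP\le\mathbb E\int_B\frac{\Pi_n^2}{unW}\,dP\le\frac{4\,\mathbb E\|N_n'\|_*^2}{un}\le\frac Cu .$$
Outside an event of probability $C/u$, we may thus replace $h_n$ by $h=h_n\mathbb I_{B^c}$.

For this $h$, the right side of (6) is at most $un\|h_n\|_W^2$. By Markov's inequality, $|\sum d_k+d^\circ|$ and $\{\sum h(X_t)^2\}^{1/2}$ each exceed $u\sqrt n\|h_n\|_W/2$ with probability at most $4/u$. By Doob's inequality, $\max_{k\le n}\|N_k\|_*$ exceeds $u\sqrt n/2$ with probability at most $C/u^2$. Part (a) now follows from (5).

*Part (b).* Write $\chi_k=\chi_k'+\chi_k''$, where $\chi_k'=\chi_k\mathbb I\{\|\chi_k\|_*\le k^{2/5}\}$, and center both parts given $\mathcal G_{k-1}$. By Bernstein's inequality and the Borel–Cantelli lemma, the partial sums of the centered $\chi_k'$ up to index $n$ have $\|\cdot\|_*$-norm $O(\sqrt{n\log n})$ a.s. For the other part,
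$$\mathbb E\|\chi_k''\|_{L_1}\le k^{-4/5}\,\mathbb E\big[\ell_k\|\pi_k\|_*^2\big]\le Ck^{-4/5}.$$
Since $\sum_kk^{-1/4-4/5}<\infty$, Kronecker's lemma shows that the $L_1$-norms of the first $n$ centered $\chi_k''$ sum to $o(n^{1/4})$ a.s. So the first term of (5), with $h=h_n$, has the required order.

Next, $\|N_n'\|_*=o(n^{3/5})$ a.s., by martingale convergence and Kronecker's lemma. Hence (4) gives
$$v_n:=\int h_n^2\Pi_n\,dP\le C_0n\|h_n\|_W^2+\|h_n\|_\infty\|h_n\|_W\|N_n'\|_*=O\big(n\|h_n\|_W^2+n^{1/5}\|h_n\|_\infty^2\big).$$
Also $\max_{k\le n}\ell_k=O(\log n)$ a.s. Apply Bernstein's inequality conditionally on $\mathcal G$, with failure probability $n^{-2}$, and then the Borel–Cantelli lemma. Almost surely,
$$\Big|\sum_{k\le k(n)}d_k\Big|+|d^\circ|=O\big(\sqrt{v_n\log n}+\|h_n\|_\infty\log^2n\big),\qquad Q_n=O\big(v_n+\|h_n\|_\infty^2\log^2n\big).$$
This proves (b). ∎

#### Proof of Theorem 2

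By Lemmas 2 and 3, Theorem 1 applies to a design that agrees with RiTS with probability at least $1-\gamma$. Apply it to each fold and each arm $a'$, with
$$\xi_t=\delta\big(1-\mathbb I\{A_t=a'\}/q_t(a')\big),\qquad h_n=\hat\mu_n^{(a')}-\bar\mu^{(a')}.$$
By Assumption 4 and interpolation, $\|h_n\|_{L_{2+\eta/2}}\to0$ a.s. on the event of agreement. Since $W$ has all moments, Hölder's inequality gives $\|h_n\|_W\to0$ there.

By (2), $|\hat\Delta_n^\times-\bar\Delta_n|$ is bounded by a sum of four terms $C|\mathcal E_n|/n$. Since $\hat\sigma_n$ is a seminorm of $(\hat f_t)_{t\le n}$, the difference $|\hat\sigma_n-\bar\sigma_n|$ is bounded by four terms $C(Q_n/n)^{1/2}$. As $\gamma$ is arbitrary, Theorem 1(a) gives part (a).

For (b), the fourth moment implies that a.s. $\max_{t\le n}|\bar\mu^{(a')}(X_t)|\le n^{1/4}$ for all large $n$. Truncating $\bar\mu^{(a')}$ at $\pm n^{1/4}$ in $h_n$ therefore leaves $\mathcal E_n$ and $Q_n$ eventually unchanged. After truncation, $\|h_n\|_\infty=O(n^{1/4})$ and still $\|h_n\|_W\to0$. Theorem 1(b) gives, a.s.,
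$$\hat\Delta_n^\times-\bar\Delta_n=o\big(\sqrt{\log n/n}\big),\qquad\hat\sigma_n-\bar\sigma_n\to0.\tag{7}$$

The $\bar f_t$ have conditional mean $\Delta(a)$ and bounded conditional fourth moments. Their conditional variances are at least $\mathbb E[\operatorname{var}(R(a)\mid X)]$. By the martingale strong law, $\bar\sigma_n^2$ differs from their average conditional variance by $o(1)$ a.s. The oracle intervals are therefore an AsympCS, with half-width of exact order $\sqrt{\log n/n}$. By (7), the endpoints of (1) differ from the oracle endpoints by a vanishing fraction of that half-width. The same exact confidence sequence thus serves for both. ∎

#### Proof of Theorem 3

Choose $\sigma$ by Lemma 4. For large $n\in\mathcal S$, define
$$\hat{\mathbf B}=\sum_{t\in\mathcal T}F_t\Psi(\hat\zeta_t),\qquad\mathbf B=\sum_{i\le2n,\ i\text{ even}}\mathbf b_i,\qquad h(X)=-J^{1/3}n^{-1/2}\,\hat{\mathbf B}\cdot\Psi(2U).$$
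At sample size $2n$, the odd-fold fit for Arm 2 is $x+h(x)$ if $\|h\|_\infty\le J^{-1/7}$, and $x$ otherwise. All other fits equal the true regressions. This gives (a). When the perturbation is used, (2) gives
$$2n\,(\hat\Delta_{2n}^\times-\bar\Delta_{2n})=J^{1/3}n^{-1/2}\,\hat{\mathbf B}\cdot\mathbf B.\tag{8}$$

Delete from $\hat{\mathbf B}$ the terms for which $t$ is not good. With probability at least $1-\gamma$ this changes nothing. Group time into the quadruples $\{4k-3,\dots,4k\}$, and write $\hat{\mathbf B}=\mathbf M+\mathbf D$, a martingale plus its compensator along these groups. The sum $\mathbf B$ is a martingale along the same groups.

By Lemma 5, $|D_j|\le C\sqrt n/J$ for each coordinate $j$. The $\psi_j$ have disjoint supports, so $\Psi\Psi^\top$ is diagonal. Hence the increments of $\mathbf M$ and of $\mathbf B$ are bounded and have conditional covariance matrices at most $(C/J)I$. For $\mathbf M$ this follows from Lemma 5, and for $\mathbf B$ from the bounded density of $U$ away from zero.

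Since $J\le n^{1/6}$, Bernstein's inequality gives $\max_j|\hat B_j|\le C\sqrt{n\log J/J}$ with probability tending to one. In that case $\|h\|_\infty\le CJ^{-1/6}\sqrt{\log J}\le J^{-1/7}$, so the perturbation is used.

We now bound $\hat{\mathbf B}\cdot\mathbf B$ from below. First,
$$|\mathbf D\cdot\mathbf B|\le C\sqrt{n/J}\,|\mathbf B|=O_P(n/\sqrt J).$$
Expand $\mathbf M\cdot\mathbf B$ into products of increments. The products from different groups form two martingales, each with variance at most $Cn^2/J$. The products from the same group are bounded. For a good $t\in\mathcal T$, their conditional mean is at least $c$, by Lemma 5 and because $\mathbf b_{t+3}$ is centered given $\mathcal H_{t+2}$. For all other groups they vanish. On the event that all times in $[n,2n]$ are good, we conclude that
$$\hat{\mathbf B}\cdot\mathbf B\ge c|\mathcal T|-O_P(n/\sqrt J)-O_P(\sqrt n).$$
Since $|\mathcal T|\sim n/4$ and $\bar\Delta_{2n}-\Delta(2)=O_P(n^{-1/2})$, part (b) follows from (8).

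For (c), the pseudo-outcomes are bounded, so the half-width in (1) is $O(\sqrt{\log n/n})$. With probability at least $1-\gamma$, the events in (b) occur infinitely often. The ratio of the error to the half-width is then unbounded. Any intervals whose margins are asymptotic to that half-width therefore miss $\Delta(2)$ at some time with probability at least $1-\gamma>\alpha$. ∎

### A.4 Proofs of the Technical Lemmas

#### Proof of Lemma 1

*Step 1: Conditional independence.* By (D1) and the strong Markov property, the law of block $k$ given the earlier blocks depends only on $(\tau_{k-1},T_{\tau_{k-1}})$. This pair is part of $\omega_{k-1}$. Disintegrate that law with respect to $\omega_k$. The whole trial can then be generated by first running the Markov chain $(\omega_k)$, and then drawing each block independently given $(\omega_{k-1},\omega_k)$. This proves the first claim.

Now fix the starting time and state of a block, and drop the index $k$, writing $\mathcal I_\bullet$ for $\mathcal I_k$. No constant below depends on the starting point.

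*Step 2: First moment.* Let $t_i$ be the $i$-th element of $\mathcal I$ after the start. The event $\{\ell\ge i\}$ belongs to $\mathcal H_{t_i-1}$, and on it $\mathbb E[\ell\mid\mathcal H_{t_i}]\le i+C$. For $f\ge0$,
$$\mathbb E\Big[\ell\sum_{t\in\mathcal I_\bullet}f(X_t)\Big]\le\sum_i(i+C)\,\mathbb P(\ell\ge i)\int f\,dP\le C_0\int f\,dP .$$
This gives the first bound once $\pi$ is shown to exist.

*Step 3: Domination.* We construct a measure $\Lambda$ on summaries, with mass at most $C$, such that for all $f,\varphi\ge0$,
$$\mathbb E\Big[\ell^3\sum_{t\in\mathcal I_\bullet}f(X_t)\,\varphi(\omega)\Big]\le\int fW\,dP\int\varphi\,d\Lambda.\tag{9}$$

Fix $j'<j$, and an index $i\in\mathcal I$ in the first $j$ rounds. Let $E$ be the event that $j'$ and $j$ are the first two fresh rounds. At least one of these two rounds does not contain $i$. Choose such a round, and call its $b$ indices in $\mathcal I$ the *mask*. Let $\mathcal J$ consist of $i$ and the mask.

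Let $o$ collect $(X_t,L_t,Y_t)$ over the times in the first $j$ rounds that are not in $\mathcal J$. Let $do$ be the product, over these times, of $P$, counting measure on log entries, and the law of the outcome given covariate and arm. For $u=(u_t)_{t\in\mathcal J}\in\mathbb R^{D(b+1)}$, put
$$p_u(o)=\prod_{t\notin\mathcal J}\lambda_t(l_t\mid s_{t-1},x_t),$$
where the state $s$ increases by $u_t$ at times in $\mathcal J$ and by $\phi(z_t)$ at the other times. For each $u$, this is a probability density with respect to $do$.

Let $E'$ be the event, determined by $o$, that no round is fresh other than possibly $j'$, $j$ and the round containing $i$. Then $E\subset E'$. Under every $p_u$, the probability of $E'$ is at most $(1-c_0)^{j-3}$. Assumption 1 and Minkowski's inequality give $\int p_u|\nabla_u\log p_u|^{2r}do\le Cj^{2r}$.

For each $o$, the function $u\mapsto p_u(o)$ is either identically zero, or positive and locally Lipschitz. Apply Morrey's inequality to its $r$-th root on the unit cube centered at $u$. This yields
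$$p_u(o)\le(1+|u|)^r\,\bar p(o),\qquad\bar p(o):=C\int\frac{p_v(o)\,\{1+|\nabla_v\log p_v(o)|^r\}}{(1+|v|)^r}\,dv .$$
Since $r>D(b+1)$, Fubini's theorem and the Cauchy–Schwarz inequality give
$$\int_{E'}\bar p\,do\le Cj^r(1-c_0)^{j/2}.\tag{10}$$

On $E$, the summary is a function $\omega(o,y)$ of $o$ and of $y=\sum_{t\in\mathcal J}\phi(Z_t)$. In the joint density of the first $j$ rounds, sum out the log entries at times in $\mathcal J$, keeping their arms fixed. Each such sum is at most one. Therefore
$$\mathbb E[\mathbb I_Ef(X_i)\varphi(\omega)]\le\int\nu(dz)\,f(x)\int_{\mathcal R}\nu^{\otimes b}(dz')\int_{E'}p_u(o)\,\varphi(\omega(o,y))\,do,$$
where $u$ lists $\phi(z),\phi(z_1'),\dots,\phi(z_b')$, and $y$ is their sum.

On $\mathcal R$ we have $p_u(o)\le C(1+|\phi(z)|)^r\bar p(o)$. Let $dy$ be the sum of the Lebesgue measures on the finitely many cosets in $F+v_0+V$. For fixed $z$, the image of $\nu^{\otimes b}|_{\mathcal R}$ under $y$ has a density with respect to $dy$ that is at most
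$$C\,\mathbb I\{|y|\le|\phi(z)|+C\}\le C(1+|\phi(z)|)^r(1+|y|)^{-r}.$$
It follows that
$$\mathbb E[\mathbb I_Ef(X_i)\varphi(\omega)]\le C\int fW\,dP\ \int_{E'}\int\frac{\varphi(\omega(o,y))\,\bar p(o)}{(1+|y|)^r}\,dy\,do .$$
The last double integral defines a measure on summaries. By (10), its mass is at most $Cj^r(1-c_0)^{j/2}$. Multiply by $\ell^3=(bj)^3$ and sum over $i$, $j'$ and $j$. This proves (9), because $\sum_jj^{r+5}(1-c_0)^{j/2}<\infty$.

*Step 4: Second moment.* The size $\ell$ is a function of $\omega$. By (9), the measure $\mathbb E\sum_{t\in\mathcal I_\bullet}\mathbb I\{(X_t,\omega)\in\cdot\}$ has a density $k(x,\omega)\le W(x)/\ell^3$ with respect to $P\otimes\Lambda$. Put $\bar k(\omega)=\int k\,dP$. The law of $\omega$ is then $(\bar k/\ell)\Lambda$, and $\pi=\ell k/\bar k$. Consequently,
$$\ell^2\|\pi\|_*^2=\frac{\ell^4}{\bar k^2}\int\frac{k^2}{W}\,dP\le\frac{\ell}{\bar k}.$$
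The expectation of the right side is at most the mass of $\Lambda$. Finally, the Radon–Nikodym theorem for kernels supplies a version of $\pi$ that is jointly measurable in the starting point. ∎

#### Proof of Lemma 2

On each of the finitely many mixture components, taken over all arms, $\phi=\phi_i(v)$ for a polynomial map $\phi_i$ and a variable $v$ with a density. Let $V$ be the span of the values of all first partial derivatives of all the $\phi_i$. Then $\phi_i(v)\in\phi_i(0)+V$. If $V=\{0\}$, take $b=1$.

Otherwise, choose $b=\dim V$ of these derivative values that form a basis of $V$, coming from components $i_1,\dots,i_b$. The map
$$(v_1,\dots,v_b)\mapsto\sum_k\phi_{i_k}(v_k)$$
takes values in a coset of $V$. One of its $b\times b$ Jacobian minors is a nonzero polynomial. The map is therefore a submersion outside a Lebesgue null set, so it sends absolutely continuous laws to absolutely continuous laws. The moment condition is immediate. ∎

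#### Proof of Lemma 3

Let $\theta_t=(T_{t-1}+s_0)/t$, where $s_0$ contains the prior precision matrices. Write $\theta_t=(\Theta_a,u_a,v_a)_{a\le K}$. The posterior draws have laws
$$\mathcal N\big(\Theta_a^{-1}u_a,(t\Theta_a)^{-1}\big)\qquad\text{and}\qquad\mathcal N\big(\Theta_a^{-1}v_a,(t\Theta_a)^{-1}\big).$$
Let $\mathcal O$ be the open convex set on which all the symmetric matrices $\Theta_a$ are positive definite. By the martingale strong law and (D2), $(\theta_t)$ is a.s. bounded and
$$\liminf_t\lambda_{\min}(\Theta_a)\ge\delta\,\lambda_{\min}(\mathbb E[\mathbf x\mathbf x^\top]).$$
So some compact $\mathcal K\subset\mathcal O$ contains every $\theta_t$ with probability at least $1-\gamma$.

Choose $\theta_*\in\mathcal O$ and a smooth function $0\le\varphi\le1$ that has compact support in $\mathcal O$ and equals one on $\mathcal K$. Modify RiTS by using $\varphi(\theta_t)\theta_t+(1-\varphi(\theta_t))\theta_*$ in place of $\theta_t$. This map has bounded derivative, and its range lies in a compact subset of $\mathcal O$. With common random numbers, the two trials agree as long as $\theta_t\in\mathcal K$.

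It remains to check Assumption 1 for the modified design. The score of one draw with respect to the state $s$ is a centered quadratic polynomial in a standard normal vector, with coefficients $O(t^{-1/2})$. By the Marcinkiewicz–Zygmund inequality, the score of $m_t$ draws has $L_k$-norm at most $C_k\sqrt{m_t/t}=O(1)$. The score of their tally is a conditional expectation of this score, so it obeys the same bound, uniformly in $x$. The probability of each tally is smooth in $s$, and is either always positive or always zero.

Given the tally, the probability of $A_t=a$ is at least $\delta$. It is also uniformly Lipschitz in the vector of winning probabilities, as one sees by coupling the undisclosed draws one at a time and using that clipping is Lipschitz. That vector is $Ct^{-1/2}$-Lipschitz in $s$, by the score bound for one draw. So this factor also has a bounded score. ∎

#### Proof of Lemma 4

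By (D2) and the martingale strong law, (G1) holds throughout $[n,2n]$ with probability tending to one, with constants depending only on $\delta$. Doob's inequality gives $\max_{t\le2n}|e_t|\le C_\gamma\sigma\sqrt n$ with probability at least $1-\gamma/3$ for large $n$, where $C_\gamma$ does not depend on $\sigma$. On these events $|z_t(0)|\le CC_\gamma\sigma$. Choosing $\sigma$ small gives (G2).

Almost surely $e_t=o(t)$, so eventually $z_t(x)\ge c\sqrt t$ on $[1,3]$. For $t$ beyond the initial period, Markov's inequality gives
$$\mathbb P\big(q_t(2)\ne1-\delta\mid\mathcal H_{t-1},X_t=x\big)\le\{1-p_t(x)\}/\delta.\tag{11}$$
The supremum of the right side over $x\in[1,3]$ is a.s. summable in $t$. The quantity in (G3) is $1+\sum_{i<t}\mathbb I\{A_i=2\}X_i(X_i-2)$. Since $\mathbb E[X(X-2)]=0$, its compensator is a.s. bounded. By Doob's inequality, its maximal absolute value over $t\le2n$ is $O_P(\sqrt n)$.

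For (G4), note that
$$\hat\Omega_{a,t}-\Omega_{a,t}=\sum_{i<t}(-1)^{i+1}\mathbb I\{A_i=a\}\mathbf x_i\mathbf x_i^\top .$$
Its martingale part is $O_P(\sqrt n)$ uniformly over $t\le2n$. Let $\Lambda_M(p)$ be the mean of the clipped $\mathrm{Bin}(M,p)/M$, and let $\Lambda_\infty(p)$ be the clipped $p$. The compensator is bounded by
$$C+C\sum_{i\le2n}\sup_{x\in[0,3]}\big|\Lambda_{M_{i+1}}(p_{i+1}(x))-\Lambda_{M_i}(p_i(x))\big| .$$
Each $\Lambda_M$ is 1-Lipschitz and lies within $M^{-1/2}/2$ of $\Lambda_\infty$. Since $M_i$ is nondecreasing, changes in $M_i$ contribute at most $\sum_{k\le2n}k^{-1/2}=O(\sqrt n)$.

Finally, $z_i(x)$ is smooth and homogeneous of degree $1/2$ in $(\Omega_{1,i},\Omega_{2,i},e_i)$. These arguments have bounded increments, and after division by $i$ they a.s. stay in a compact subset of the domain. Hence $\sup_x|p_{i+1}(x)-p_i(x)|=O(i^{-1/2})$ a.s., and the compensator is $O(\sqrt n)$ a.s. Taking $\Gamma$ large completes the proof. ∎

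#### Proof of Lemma 5

Condition on $\mathcal H_{t-1}$ with $t$ good, and on $F_t=1$, which has probability $1/4$. Write $X,U,\epsilon$ for the variables of participant $t+1$.

Generate $A_{t+1}$ by comparing an independent uniform variable with $q_{t+1}(2)$. Let $\iota$ indicate that this uniform variable is at most $1-\delta$. By (G1), (G2) and (11), outside an event of probability $Ce^{-cn}$ we have $q_{t+1}(2)=1-\delta$ and $\mathbb I\{A_{t+1}=2\}=\iota$ whenever $X>1$. Since $|\hat\zeta_t|\le C\sqrt n$ by the bound on $\kappa$ below, this exceptional event can be absorbed in the error terms. Put $\zeta=\iota\epsilon U$.

*Step 1: The exact increment.* Let $\Theta$ and $\Theta'$ be the pairs $(\Omega_1,\Omega_2)/n$ at times $t$ and $t+2$. Let $z=z_t(0)$ and $z'=z_{t+2}(0)$. Then $z=n^{-1/2}g(\Theta)\cdot e_t$, and
$$\sqrt n\,(z'-z)=\sigma\iota\epsilon\,\mathbb I\{X>1\}\,\{g_1(\Theta)+g_2(\Theta)X\}+\{g(\Theta')-g(\Theta)\}\cdot e_{t+2}.$$
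By (G1) and (G2), the last term and its derivative in $X\in(1,3)$ are $O(n^{-1/2})$.

The vector $g(\Theta)$ is a positive multiple of $((\Theta_2)_{22},-(\Theta_2)_{12})$. By (G1) and (G3), $g_1+2g_2=O(n^{-1/2})$ and $\kappa(\Theta)\ge c$. Also $g_1+g_2X=-g_2U+(g_1+2g_2)$ on $\{X>1\}$. By (G4), the denominator $\hat\kappa$ of $\hat\zeta_t$ equals $\kappa(\Theta)+O(n^{-1/2})$. Hence
$$\sqrt n\,(z'-z)/\hat\kappa=\zeta+n^{-1/2}H,\qquad|H|\le C .$$
On $\{X>1\}$, the remainder $H$ is a function of $(U,\epsilon,\iota,A_t)$ with $|\partial H/\partial U|\le C$.

*Step 2: Monte Carlo error.* Generate the binomial counts at times $t$ and $t+2$ as quantile transforms of independent standard normals $G_1,G_2$. These are independent of $(X,\epsilon,\iota)$. By (G2) and Step 1, both winning probabilities lie in a fixed compact subset of $(\delta,1-\delta)$. The mean central limit theorem and a second-order Taylor bound give
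$$\mathbb E\big|\Phi^{-1}(q_t(2))-z-M_t^{-1/2}s(z)G_1\big|\le C/M_n,\qquad s(z)=\frac{\sqrt{\Phi(z)\{1-\Phi(z)\}}}{\Phi'(z)} .$$
The same bound holds at time $t+2$, with $z'$ and $G_2$. Replacing $s(z')$ by $s(z)$ costs at most $C(nM_n)^{-1/2}$. Since $\sqrt n/M_n+M_n^{-1/2}\le Cr_nn^{-1/2}$, we obtain
$$\mathbb E\big|\hat\zeta_t-\zeta-\varsigma G-n^{-1/2}H\big|\le Cr_nn^{-1/2}.\tag{12}$$
Here $G$ is standard normal and independent of $\zeta$, and $\varsigma\in[0,Cr_n]$ is a constant given $\mathcal H_{t-1}$. In particular, $\mathbb E|\hat\zeta_t-\zeta|\le Cr_n$.

*Step 3: The three bounds.* By (12) and Taylor's theorem,
$$\mathbb E\psi_j(\hat\zeta_t)=\mathbb E\psi_j(\zeta+\varsigma G)+n^{-1/2}\,\mathbb E[\psi_j'(\zeta)H]+O(J^2r_nn^{-1/2}).$$
The first term vanishes, because $\psi_j$ is odd and $\zeta+\varsigma G$ is symmetric. In the second term, $\psi_j'(\zeta)\ne0$ forces $X>1$, $\iota=1$ and $\epsilon=2$. Given these events and $A_t$, we have $\zeta=2U$ with $U$ uniform on $(-1,1)$. Integration by parts bounds the expectation by $C\int|\psi_j|\le C/J$. Since $J^2r_n\le1/J$, the first bound follows.

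For the second bound,
$$\mathbb E\psi_j(\hat\zeta_t)^2\le\mathbb E\psi_j(\zeta)^2+CJr_n\le C/J .$$

For the third bound, replace $\hat\zeta_t$ by $\zeta$, at a cost of $CJr_n=o(1)$. When $\Psi(\zeta)\ne0$, we have $\zeta=2U$ and $\mathbf b_{t+1}=\frac{\delta}{1-\delta}\Psi(2U)$. Thus
$$\mathbb E[\Psi(\zeta)\cdot\mathbf b_{t+1}]=\frac38\cdot\frac13\cdot\delta\cdot\frac12\int_0^1\psi^2+o(1),$$
which is bounded away from zero. ∎
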